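# Stochastic Frank Wolfe with Momentum for Nonsmooth Nonconvex Optimization under Random Initialization and Random Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove finite-time convergence of Stochastic Frank Wolfe with momentum (SFWM) for Lipschitz nonconvex objectives over any convex body in $\mathbb R^d$. The batch size is arbitrary and each step uses one exact linear minimization. The only changes to the usual algorithm are a random initial state and a random learning rate. The averaged $\delta$-Goldstein Frank Wolfe gap falls below $\epsilon$ after $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$ steps. On the cube with $d\ge1/\epsilon$ and a uniform initial point, no constant choice of hyperparameters improves this sample complexity by more than logarithmic factors. For a momentum factor $\beta$ and small learning rates, the worst-case error floor has order $\min\{1,\sqrt{d(1-\beta)}\}$, even with exact gradients. When the gradient and Hessian are Lipschitz, a deterministic learning rate suffices, and a moving average of the randomly initialized iterates attains Frank Wolfe gap $\epsilon$ with $\mathcal O(d\epsilon^{-7/2})$ samples as $\epsilon\to0$.

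## 1 Introduction

### 1.1 Background

The Frank Wolfe algorithm (Frank & Wolfe, 1956) handles constraints through a linear minimization oracle (LMO). SFWM applies the LMO to a moving average of stochastic gradients (Mokhtari et al., 2020). On a cube it is sign descent with momentum and weight decay. On a spectral-norm ball it is Muon with exact orthogonalization and weight decay. For smooth nonconvex objectives, its known sample complexity is $\mathcal O(\epsilon^{-4})$ (Pethick et al., 2025; Sfyraki & Wang, 2025).

Our starting point is *Stochastic Frank Wolfe for Constrained Nonconvex Optimization* (Anonymous, n.d.). That paper seeks guarantees for schedules that depend on neither the horizon nor unknown constants. It concludes that one should decrease the learning rate and increase the batch size, and it states bounds in which the momentum factor $\beta$ does not appear.

### 1.2 Motivation

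**1. What does momentum do?** The $\beta$-free bounds of Anonymous (n.d.) rest on their Lemma A.3, which says that the momentum $m_t$ estimates $\nabla f(\theta_t)$ at least as well as one mini-batch does. The lemma is false: with exact gradients and $m_{-1}=0$, the error at $t=0$ is $-\beta\nabla f(\theta_0)$. The usual repair adds a lag term proportional to $L\gamma/(1-\beta)$, where $L$ is the smoothness constant and $\gamma$ is the learning rate. We ask whether SFWM can be analyzed without this term.

**2. Does SFWM converge without smoothness?** The experiments of Anonymous (n.d.) train and attack ReLU networks, for which $L=\infty$. Table 1 summarizes related results. Parshakova et al. (2026) show that Muon with a fixed $\beta$ can fail on Lipschitz functions, and leave schedules for $\beta$ untreated. Jiang et al. (2026) identify Muon with follow-the-leader, which can have linear regret, and obtain guarantees by smoothing the LMO. Buzaglo & Kornowski (2026) attain the optimal dimension-free sample complexity by running an inner Frank Wolfe loop for each gradient. Asymptotic results exist for sign methods on tame functions (Xiao et al., 2023). We know of no published finite-time guarantee for SFWM itself on general Lipschitz nonconvex objectives.

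Table 1: Previous studies. Problem constants are omitted.

| Study | Objective | Method | Result |
|---|---|---|---|
| Pethick et al. (2025) | Smooth | SFWM | $\epsilon^{-4}$ samples |
| Jang & Lee (2026) | Lipschitz Hessian | Transported gradients | $\epsilon^{-7/2}$ samples |
| Parshakova et al. (2026) | Convex Lipschitz | Muon, fixed $\beta$ | Counterexamples |
| Jiang et al. (2026) | Nonsmooth, unconstrained | Smoothed LMO | Finite-time stationarity |
| Buzaglo & Kornowski (2026) | Lipschitz | Inner loop | $\delta^{-1}\epsilon^{-3}$ samples, $\delta^{-1}\epsilon^{-5}$ LMO calls |

### 1.3 Contribution

**1. Convergence without smoothness (Sections 3.1 and 3.2).** With a random initial state and a random learning rate, SFWM needs $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$ samples and LMO calls at batch size one. A schedule that uses neither the horizon nor any problem constant gives the rate $\mathcal O(T^{-1/4})$.

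**2. A faster rate under a Lipschitz Hessian (Section 3.3).** With a random initial state and a deterministic learning rate, the exponent improves from $4$ to $7/2$ at a moving average of the iterates. The bound carries a factor $d$ in general. This factor cancels for isotropic Gaussian noise of fixed total variance.

**3. Matching lower bounds for the nonsmooth case (Section 4).** For constant hyperparameters on the cube, we show that the error floor is tight up to constants and the sample complexity is tight up to logarithms. The floor persists with exact gradients. Thus, in the worst case, a larger batch cannot replace a larger momentum factor.

The upper bounds come from one observation. Once its random inputs are fixed, a step of SFWM is a bijection of the pair (iterate, momentum). It shrinks volume by a factor that depends on neither the objective nor the constraint set. The state can therefore retain only about $d(1-\beta)$ nats per step about the newest mini-batch and learning rate. We use this information bound in place of smoothness.

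Several ingredients are borrowed. Exponential random scaling is due to Zhang & Cutkosky (2024), building on Cutkosky et al. (2023), and Chayti & Fakhouri (2026) use Beta-distributed Frank Wolfe steps. Bounding bias by mutual information follows Russo & Zou (2016) and Xu & Raginsky (2017). Volume contraction of momentum methods is familiar from França et al. (2020). Lemma A.4 is a discounted be-the-leader inequality (Kalai & Vempala, 2005), related to the Lyapunov function of Chen et al. (2024).

## 2 Preliminaries

We write $|\cdot|_p$ for the $\ell_p$ norm. For a convex body $\Omega$, let $\|\cdot\|$ be the norm with unit ball $\Omega-\Omega$. Its dual is $\|g\|_*=\max_{x,y\in\Omega}\langle g,x-y\rangle$. In this norm $\Omega$ has diameter one.

**Assumption 2.1.**

(A1) $\Omega\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D$. The set $\Omega-\Omega$ contains the centered Euclidean ball of radius $\omega>0$.

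(A2) $|f(x)-f(y)|\le M\|x-y\|$ for all $x,y\in\Omega$.

(A3) The stochastic gradient $\mathsf G_\xi(\theta)$ is jointly measurable. For almost every $\theta\in\Omega$, the noise $\nu=\mathsf G_\xi(\theta)-\nabla f(\theta)$ has mean zero. In addition, one of the following holds for almost every $\theta$:

- (i) $\mathbb E|\nu|_2^2\le s^2/D^2$;
- (ii) $\mathbb E e^{\lambda\langle\nu,u\rangle}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$ and $u\in\Omega-\Omega$.

(A4) The mini-batch gradient $g_t$ is the average of $\mathsf G_{\xi_{t,i}}(\theta_t)$ over $b$ fresh independent samples $\xi_t=(\xi_{t,1},\dots,\xi_{t,b})$.

Condition (i) is the usual variance bound $\sigma^2$, with $s=D\sigma$. Condition (ii) holds with $s=M$ for finite sums whose terms satisfy (A2). We put $s_b=s/\sqrt b$ and $\Delta=\max_\Omega f-\min_\Omega f\le M$.

**Problem 2.1.** *Under Assumption 2.1, find an approximately stationary point of $f$ over $\Omega$.*

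Let $\operatorname{gap}(\theta,g)=\max_{v\in\Omega}\langle g,\theta-v\rangle$. For $\theta\in\Omega$, it is nonnegative and $1$-Lipschitz in $g$ with respect to $\|\cdot\|_*$. The Frank Wolfe gap is $\mathcal G(\theta)=\operatorname{gap}(\theta,\nabla f(\theta))$. Following Goldstein (1977) and Liu et al. (2024), its nonsmooth counterpart is

$$\mathcal G_\delta(\theta)=\inf\big\{\operatorname{gap}(\theta,g):\ g\in\operatorname{conv}\{\nabla f(y):\|y-\theta\|<\delta\}\big\}\le M,$$

where $y$ ranges over the interior points of $\Omega$ at which $f$ is differentiable. A bound on $\mathcal G_\delta$ also bounds the Euclidean version with radius $\delta D$.

### 2.1 Stochastic Frank Wolfe with momentum

Fix a Borel selection $v(m)\in\operatorname{argmin}_{v\in\Omega}\langle m,v\rangle$.

**Algorithm 1** (Randomly initialized SFWM)

**Require:** $\eta_t>0$, $\beta_t=1-\alpha_t\in(0,1)$, $r>0$, and $\Omega_0\subset\Omega$ of positive volume.

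Draw $\theta_0\sim\mathrm{Unif}(\Omega_0)$ and $m_{-1}\sim\mathcal N(0,r^2I)$ independently. For $t=0,1,\dots$:

1. $m_t=\beta_tm_{t-1}+\alpha_tg_t$
2. $v_t=v(m_t)$
3. $\gamma_t=1-e^{-\eta_tE_t}$
4. $\theta_{t+1}=\theta_t+\gamma_t(v_t-\theta_t)$

The learning rate is *random* if the $E_t$ are fresh independent exponential variables of mean one. It is *deterministic* if $E_t=1$, in which case the update is that of Algorithm 3 in Anonymous (n.d.).

The initialization enters our bounds through

$$R=\mathbb E\|m_{-1}\|_*\le Dr\sqrt d,\qquad \Lambda=\frac1d\log\frac{\operatorname{vol}\Omega}{\operatorname{vol}\Omega_0}+\log\Big(1+\frac{M+s}{r\omega}\Big).$$

Hence a very small perturbation of an interior starting point and of zero momentum costs only a logarithm.

## 3 Theoretical Main Results

**Assumption 3.1.** The sequences $(\eta_t)$ and $(\alpha_t)$ are nonincreasing, $\eta_t\le\alpha_t\le\frac12$, and $c_t:=\alpha_{t+1}^{-1}-\alpha_t^{-1}\le\frac12$.

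All schedules in this section satisfy Assumption 3.1. Appendix B proves Theorems 3.1 and 3.2, and Appendix C proves Theorem 3.3.

### 3.1 Convergence analysis with a constant mean learning rate

**Theorem 3.1 (Random Learning Rate and Constant Momentum).** *Suppose that Assumption 2.1 holds. Run Algorithm 1 with the random learning rate and constants $\eta\le\alpha\le\frac12$. Then, for all $\delta>0$ and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G_\delta(\theta_t)\le\frac{\Delta}{\eta T}+5(M+s_b)\sqrt{d\Big(\alpha+\frac\Lambda T\Big)}+2Me^{-\delta\alpha/\eta}+\frac{2(M+R)}{\alpha T}.$$

*In particular, let $\epsilon\le M$ and $\delta\le1$, and take $\alpha=\epsilon^2/(800d(M+s_b)^2)$ and $\eta=\alpha\delta/\log(8M/\epsilon)$. The average is at most $\epsilon$ after*

$$T=\mathcal O\left(\frac{d(M+s_b)^2}{\epsilon^2}\left[\frac{\Delta\log(8M/\epsilon)}{\delta\epsilon}+\frac{M+R}{\epsilon}+\Lambda\right]\right)\quad\text{steps.}$$

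### 3.2 Convergence analysis with a decaying learning rate

**Theorem 3.2 (Decaying Random Learning Rate and Increasing Momentum).** *Suppose that Assumption 2.1 holds. Run Algorithm 1 with the random learning rate, $\eta_t=(t+4)^{-3/4}$ and $\alpha_t=(t+4)^{-1/2}$. Put $\delta_t=(t+4)^{-1/4}\log(t+4)$. There is an absolute constant $C$ such that, for all $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G_{\delta_t}(\theta_t)\le C\,\frac{(M+s_b)\sqrt{d(1+\Lambda)}+R}{T^{1/4}}.$$

Since $\delta_t\to0$, a single run with $b=1$ drives the average of $\mathbb E\,\mathcal G_\delta(\theta_t)$ to zero for every $\delta>0$.

### 3.3 Convergence analysis with a deterministic learning rate

**Theorem 3.3 (Deterministic Learning Rate and Lipschitz Hessian).** *Suppose that Assumption 2.1 holds, that $f$ is $C^2$ near $\Omega$, and that for all $x,y\in\Omega$,*

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad\|\nabla f(x)-\nabla f(y)-\nabla^2f(y)(x-y)\|_*\le\tfrac\rho2\|x-y\|^2.$$

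*Run Algorithm 1 with constant $\alpha\le\frac12$ and a deterministic learning rate $\gamma_t=\gamma\le\alpha/2$. Let $\bar\theta_{-1}=\theta_0$ and $\bar\theta_t=\beta\bar\theta_{t-1}+\alpha\theta_t$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G(\bar\theta_t)\le\frac\Delta{\gamma T}+L\gamma+\frac{\rho\gamma^2}{\alpha^2}+5s_b\sqrt{d\Big(\alpha+\frac\Lambda T\Big)}+\frac{2(M+R)}{\alpha T}.$$

For $s,\rho>0$, take $\alpha\asymp\epsilon^2/(ds_b^2)$ and $\gamma\asymp\alpha\sqrt{\epsilon/\rho}$. As $\epsilon\to0$, the sample complexity is $bT=\mathcal O(\Delta\sqrt\rho\,ds^2\epsilon^{-7/2})$. Isotropic Gaussian noise of total variance $\sigma^2$ satisfies (A3)(ii) with $ds^2=D^2\sigma^2$, so this term is then dimension-free.

The exponent $7/2$ is known for SGD (Fang et al., 2019) and for normalized and LMO methods that transport the gradient (Cutkosky & Mehta, 2020; Jang & Lee, 2026). In Theorem 3.3, the average $\bar\theta_t$ is only reported and never affects the iteration.

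**Remark 3.1.** The $\beta$-free bound of Anonymous (n.d., Theorem 3.1) is correct when $\mathcal G(\theta_t)$ is replaced by $\operatorname{gap}(\theta_t,m_t)$. This follows from Lemma A.4 with $m_{-1}=0$, the smooth descent inequality, and the Cauchy–Schwarz inequality.

## 4 Application to $L_\infty$ Constraints

### 4.1 Problem setting

A white-box $L_\infty$ attack on a ReLU network minimizes a Lipschitz function, the negative loss, over a box. Backpropagation returns the gradient almost everywhere (Bolte & Pauwels, 2021). Theorems 3.1 and 3.2 therefore apply with $s=0$.

In the rest of this section, $\Omega=\Omega_0=[-1,1]^d$, so $\|u\|=|u|_\infty/2$ and $\|g\|_*=2|g|_1$. A *unit instance* is one that satisfies Assumption 2.1 with $M=s=1$. With $r=1/(2d)$ and $b=1$, Theorem 3.1 solves every unit instance using $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$ samples and LMO calls.

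For comparison, suppose $\|\mathsf G_\xi\|_*\le1$. Theorem 5.1 of Buzaglo & Kornowski (2026), at Euclidean radius $\delta D$, gives the same sample count up to logarithms but uses $\mathcal O(d^2\delta^{-1}\epsilon^{-5})$ LMO calls. When only a Euclidean bound on the gradients is available, their sample count is better than ours by a factor of $d$.

### 4.2 Lower bounds

Both results concern Algorithm 1 with the random learning rate, constant $\eta$ and $\beta$, and any $r>0$. Here $c>0$ is an absolute constant. The proofs are in Appendices D and E.

**Theorem 4.1 (Error Floor with Exact Gradients).** *Let $d\ge2$ and $\eta\le1-\beta$. For every sufficiently large $T$, there is a unit instance with exact gradients, depending on $T$, such that for all $\delta>0$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G_\delta(\theta_t)\ge c\min\big\{1,\sqrt{d(1-\beta)}\big\}.$$

Theorem 3.1 and the bound $\mathcal G_\delta\le M$ match this when $T\to\infty$ and then $\eta\to0$.

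**Theorem 4.2 (Sample Complexity).** *Let $\delta\le\frac1{16}$, $\epsilon\le c$ and $d\ge1/\epsilon$. For every $\eta$, $\beta$, $b$ and $T$ with $bT\le c\,d\delta^{-1}\epsilon^{-3}$, there is a unit instance such that $\frac1T\sum_{t<T}\mathbb E\,\mathcal G_\delta(\theta_t)\ge\epsilon$.*

## 5 Conclusions

With a random initial state and a random learning rate, SFWM finds approximately stationary points of Lipschitz nonconvex problems at any batch size. Its worst-case accuracy at small learning rates is governed by $d(1-\beta)$. Our guarantees concern averages over the iterations. The lower bounds apply to this algorithm with constant hyperparameters, and we do not claim optimality among all algorithms.

## References

Anonymous. Stochastic Frank Wolfe for constrained nonconvex optimization. Under review, n.d.

J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.

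G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

E. M. Chayti and M. Fakhouri. RanSOM: Second-order momentum with randomized scaling for constrained and unconstrained optimization. arXiv:2602.06824, 2026.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

G. França, J. Sulam, D. Robinson, and R. Vidal. Conformal symplectic and relativistic optimization. *NeurIPS*, 2020.

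M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Q.*, 1956.

A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.

W.-J. Jang and S.-H. Lee. Accelerating LMO-based optimization via implicit gradient transport. arXiv:2605.05577, 2026.

R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

Z. Liu, C. Chen, L. Luo, and B. K. H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. *ICML*, 2024.

A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*, 2020.

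T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

M.-E. Sfyraki and J.-K. Wang. Lions and Muons: Optimization via stochastic Frank-Wolfe. arXiv preprint, 2025.

N. Xiao, X. Hu, and K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv preprint, 2023.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

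## A Proposition and Lemmas

We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. The following facts are standard (Polyanskiy & Wu, 2025).

**Proposition A.1.**

(i) *If $Z$ has a finite second moment and $h(Z\mid X)$ is finite, then $Z$ has a density, $h(Z)$ is finite, and $I(X;Z)=h(Z)-h(Z\mid X)$.*

(ii) *$\mathrm{KL}$ is lower semicontinuous under weak convergence.*

(iii) *Suppose that $\mathbb E_PX^2\le\sigma^2$ and $\mathbb E_QX^2\le\sigma^2$, or that $X$ is centered and $\sigma$-sub-Gaussian under $Q$. Then $|\mathbb E_PX-\mathbb E_QX|\le2\sigma\sqrt{\mathrm{KL}(P\|Q)}$.*

The first case of (iii) follows by applying Cauchy–Schwarz to $\int X(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$ and using $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. The second follows from the Donsker–Varadhan formula.

Assumption 2.1 is in force throughout. Define

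$$Z_t=(\theta_t,m_{t-1}),\qquad Z_t'=(\theta_t,m_t),\qquad I_t=I(\xi_t;Z'_t),\qquad J_t=I(E_t;Z_{t+1}).$$

The maps $\Phi_\tau(\theta,m)=\big(v(m)+e^{-\tau}(\theta-v(m)),\,m\big)$ form a group of Borel bijections of $\mathbb R^{2d}$, and $Z_{t+1}=\Phi_{\eta_tE_t}(Z_t')$.

**Lemma A.1.** *For either type of learning rate, all $Z_t$ and $Z'_t$ have densities, and*

$$\sum_{t<T}(I_t+J_t)\le d\Lambda+d\sum_{t<T}\big(\log(1/\beta_t)+\eta_t\big).$$

*Under Assumption 3.1, the right side is at most $d(\Lambda+3\sum_{t<T}\alpha_t)$.*

*Proof.* We show by induction that each state has a density, finite entropy and a finite second moment. This is true of $Z_0$. Suppose that it is true of $Z_t$.

Both cases of (A3) give $\mathbb E\langle\nu,u\rangle^2\le s^2$ for $u\in\Omega-\Omega$. Hence $\mathbb E|g_t|_2^2\le(M^2+ds^2)/\omega^2$. Since $m_t$ is a convex combination of $m_{-1},g_0,\dots,g_t$,

$$\mathbb E|m_t|_2^2\le d\max\{r,(M+s)/\omega\}^2.\tag{1}$$

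For fixed $\xi_t$, the map from $Z_t$ to $Z'_t$ has the form $(\theta,m)\mapsto(\theta,\beta_tm+\alpha_tg(\theta))$. It is a Borel bijection, and by Fubini's theorem it multiplies Lebesgue measure by $\beta_t^d$. Likewise, $\Phi_\tau$ multiplies Lebesgue measure by $e^{-d\tau}$. Neither statement needs continuity of $g$ or $v$.

The variable $\xi_t$ is independent of $Z_t$, and $E_t$ is independent of $Z_t'$ with mean one. Therefore

$$h(Z_t'\mid\xi_t)=h(Z_t)+d\log\beta_t,\qquad h(Z_{t+1}\mid E_t)=h(Z'_t)-d\eta_t.$$

Proposition A.1(i) completes the induction and gives

$$I_t+J_t=h(Z_{t+1})-h(Z_t)+d\log(1/\beta_t)+d\eta_t.$$

We sum over $t$. Subadditivity of entropy, $h(\theta_T)\le\log\operatorname{vol}\Omega$, and the Gaussian maximum-entropy bound with (1) yield $h(Z_T)-h(Z_0)\le d\Lambda$. Finally, $\log(1/\beta_t)\le2\alpha_t$ when $\alpha_t\le\frac12$. □

**Lemma A.2.** *For the random learning rate, $\mathrm{KL}(\operatorname{law}Z'_t\,\|\operatorname{law}Z_{t+1})\le J_t$.*

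*Proof.* Fix $a>0$ and let $B=\mathbf 1\{E_t>a\}$. Let $p$ be the law of $Z_{t+1}$, and let $q_a$ be its law given $B=0$.

By memorylessness, the law of $(E_t-a,\Phi_{-\eta_ta}(Z_{t+1}))$ given $B=1$ equals the unconditional law of $(E_t,Z_{t+1})$. Bijections preserve mutual information, so $I(E_t;Z_{t+1}\mid B=1)=J_t$. The chain rule gives

$$J_t=I(B;Z_{t+1})+I(E_t;Z_{t+1}\mid B)\ge(1-e^{-a})\,\mathrm{KL}(q_a\|p)+e^{-a}J_t.$$

Since $J_t<\infty$, we obtain $\mathrm{KL}(q_a\|p)\le J_t$. When $B=0$, the iterate moves by at most $\eta_ta$. Thus $q_a$ converges weakly to the law of $Z_t'$ as $a\to0$, and Proposition A.1(ii) applies. □

**Lemma A.3.** *Let $\nu_t=g_t-\nabla f(\theta_t)$. For either type of learning rate,*

$$|\mathbb E\langle\nu_t,\theta_t-v_t\rangle|\le2s_b\sqrt{I_t}.\tag{2}$$

*For the random learning rate,*

$$\mathbb E\langle g_t,\theta_t-v_t\rangle\le\frac{\mathbb Ef(\theta_t)-\mathbb Ef(\theta_{t+1})}{\eta_t}+2(M+s_b)\sqrt{I_t+J_t}.\tag{3}$$

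*Proof.* Regard $X=\langle\nu_t,\theta_t-v(m_t)\rangle$ as a function of $(\xi_t,Z_t')$. Let $P$ be the joint law of this pair and $Q$ the product of its marginals. Then $\mathrm{KL}(P\|Q)=I_t$ and $\mathbb E_QX=0$.

Under (A3)(ii), $X$ is $s_b$-sub-Gaussian under $Q$. Under (A3)(i), we have $|X|\le D|\nu_t|_2$. The pair $(\xi_t,\theta_t)$ has the same law under $P$ and $Q$, so both second moments of $X$ are at most $s_b^2$. Proposition A.1(iii) proves (2).

Next let $\Psi(\theta,m)=\langle\nabla f(\theta),v(m)-\theta\rangle$. By Rademacher's theorem it is defined almost everywhere on $\Omega\times\mathbb R^d$, and $|\Psi|\le M$. Given $Z_t'$, the function $\varphi(\tau)=f(v_t+e^{-\tau}(\theta_t-v_t))$ is Lipschitz on $[0,\infty)$. Hence

$$\mathbb E_{E_t}[\varphi(\eta_tE_t)-\varphi(0)]=\int_0^\infty\varphi'(\tau)e^{-\tau/\eta_t}\,d\tau=\eta_t\,\mathbb E_{E_t}\varphi'(\eta_tE_t).$$

Because $\theta_{t+1}$ has a density, $\varphi'(\eta_tE_t)=\Psi(Z_{t+1})$ almost surely. Lemma A.2 and Proposition A.1(iii) now give

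$$\frac{\mathbb Ef(\theta_{t+1})-\mathbb Ef(\theta_t)}{\eta_t}=\mathbb E\Psi(Z_{t+1})\le\mathbb E\Psi(Z_t')+2M\sqrt{J_t}.$$

Substituting $\Psi(Z'_t)=\langle\nu_t-g_t,\theta_t-v_t\rangle$ and using (2) proves (3). □

**Lemma A.4.** *Let $K_t=\operatorname{gap}(\theta_t,m_t)$. If $(\alpha_t)$ is nonincreasing, then for every initial state and every sample path,*

$$\sum_{t<T}(1-c_t)K_t\le\sum_{t<T}\langle g_t,\theta_t-v_t\rangle+\frac{\|m_{-1}\|_*}{\alpha_0}.$$

*Proof.* Put $K_{-1}=\operatorname{gap}(\theta_0,m_{-1})\le\|m_{-1}\|_*$. For $t\ge1$, we have $\operatorname{gap}(\theta_t,m_{t-1})=(1-\gamma_{t-1})K_{t-1}\le K_{t-1}$. Thus, for all $t\ge0$,

$$K_t=\langle m_t,\theta_t-v_t\rangle\le\beta_tK_{t-1}+\alpha_t\langle g_t,\theta_t-v_t\rangle.$$

Divide by $\alpha_t$ and sum. For $0\le t<T-1$, the coefficient of $K_t$ is $\alpha_t^{-1}-\beta_{t+1}\alpha_{t+1}^{-1}=1-c_t$. The coefficient of $K_{T-1}\ge0$ is at least one. □

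Unrolling the momentum gives

$$m_t=P_tm_{-1}+\sum_{k\le t}w_{t,k}\nabla f(\theta_k)+U_t,\tag{4}$$

where $P_t=\prod_{i\le t}\beta_i$, $w_{t,k}=\alpha_k\prod_{k<i\le t}\beta_i$ and $U_t=\sum_{k\le t}w_{t,k}\nu_k$. Note that $P_t+\sum_kw_{t,k}=1$.

**Lemma A.5.** *Under Assumption 3.1, $\mathbb E\|U_t\|_*\le s_b\sqrt{d\alpha_t}$.*

*Proof.* The sum $V_t=\sum_kw_{t,k}^2$ satisfies $V_0=\alpha_0^2$ and $V_t=\beta_t^2V_{t-1}+\alpha_t^2$. The condition $c_{t-1}\le1$ gives $\beta_t\alpha_{t-1}\le\alpha_t$, so $V_t\le\alpha_t$ by induction.

The $\nu_k$ are martingale differences. The covariance $\Sigma$ of $U_t$ therefore satisfies $u^\top\Sigma u\le s_b^2\alpha_t$ for $u\in\Omega-\Omega$. Almost surely $U_t$ lies in the range of $\Sigma$. Taking the inverse on this range, we get $\|U_t\|_*\le s_b\sqrt{\alpha_t}\,|\Sigma^{-1/2}U_t|_2$ and $\mathbb E|\Sigma^{-1/2}U_t|_2^2\le d$. □

**Lemma A.6.** *Suppose that Assumption 3.1 holds and the learning rate is random. Let $0\le k_0\le t$ and $\kappa=\max_{k_0\le i\le t}\eta_i/\alpha_i$. Then*

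$$\mathbb E\,\mathcal G_\delta(\theta_t)\le\mathbb EK_t+P_tR+s_b\sqrt{d\alpha_t}+2M\Big(\prod_{i=k_0}^t\beta_i+e^{-\delta/\kappa}\Big).$$

*Proof.* Let $A=\{k\in[k_0,t]:\|\theta_k-\theta_t\|<\delta\}$ and $\pi=1-\sum_{k\in A}w_{t,k}$. Almost surely,

$$\bar g=\sum_{k\in A}w_{t,k}\nabla f(\theta_k)+\pi\nabla f(\theta_t)$$

is admissible in the definition of $\mathcal G_\delta(\theta_t)$. By (4),

$$\mathcal G_\delta(\theta_t)\le K_t+\|m_t-\bar g\|_*\le K_t+P_t\|m_{-1}\|_*+\|U_t\|_*+2M\pi.$$

Since $\|\theta_{l+1}-\theta_l\|\le\eta_lE_l$, we have $\mathbb E\pi\le\prod_{i=k_0}^t\beta_i+u_t(\delta)$, where

$$u_i(x)=\sum_{k=k_0}^iw_{i,k}\,\mathbb P\Big(\sum_{l=k}^{i-1}\eta_lE_l\ge x\Big)\le1.$$

We claim that $u_i(x)\le\beta_ie^{-x/\kappa}$ for $x>0$. This holds for $i=k_0$, because $u_{k_0}(x)=0$. If it holds for $i$, then

$$\frac{u_{i+1}(x)}{\beta_{i+1}}=\mathbb Eu_i(x-\eta_iE_i)\le e^{-x/\eta_i}+\beta_i\,\frac{e^{-x/\kappa}-e^{-x/\eta_i}}{1-\eta_i/\kappa}\le e^{-x/\kappa},$$

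since $\beta_i\le1-\eta_i/\kappa$. The claim and Lemma A.5 give the result. □

## B Proofs of Theorems 3.1 and 3.2

*Proof.* The numbers $\mathbb Ef(\theta_t)-\min_\Omega f$ lie in $[0,\Delta]$, and $1/\eta_t$ is nondecreasing. Summation by parts therefore bounds the sum of the first terms in (3) by $\Delta/\eta_{T-1}$. Lemmas A.1, A.3 and A.4 and the Cauchy–Schwarz inequality give

$$\sum_{t<T}(1-c_t)\mathbb EK_t\le\frac\Delta{\eta_{T-1}}+2(M+s_b)\sqrt{Td\Big(\Lambda+3\sum_{t<T}\alpha_t\Big)}+\frac R{\alpha_0}.\tag{5}$$

For Theorem 3.1, we have $c_t=0$. Apply Lemma A.6 with $k_0=0$ and $\kappa=\eta/\alpha$. The inequality follows from (5), $\sum_tP_t\le1/\alpha$ and $2\sqrt3+1\le5$. With the stated $\alpha$ and $\eta$, each of its four terms is at most $\epsilon/4$ once

$$T\ge\max\{4\Delta/(\eta\epsilon),\ \Lambda/\alpha,\ 8(M+R)/(\alpha\epsilon)\}.$$

For Theorem 3.2, we have $c_t\le\frac14$ and $\sum_{t<T}\alpha_t\le2\sqrt T$. By (5) and $\Delta\le M$,

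$$\sum_{t<T}\mathbb EK_t=\mathcal O\big((M+s_b)\sqrt{d(1+\Lambda)}\,T^{3/4}+R\big).$$

Apply Lemma A.6 with $k_0=\lfloor t/2\rfloor$. Then $P_t\le\prod_{i=k_0}^t\beta_i\le e^{-\sqrt{t+4}/4}$, which is summable. Also $\kappa\le(2/(t+4))^{1/4}$, so $e^{-\delta_t/\kappa}\le(t+4)^{-1/2}$. Finally, $\sum_{t<T}\sqrt{\alpha_t}=\mathcal O(T^{3/4})$. Summing and dividing by $T$ finishes the proof. □

## C Proof of Theorem 3.3

*Proof.* Here $\eta=-\log(1-\gamma)\le2\gamma\le\alpha$, so Assumption 3.1 holds. Smoothness gives

$$\gamma\langle\nabla f(\theta_t),\theta_t-v_t\rangle\le f(\theta_t)-f(\theta_{t+1})+L\gamma^2/2.$$

Together with (2) and Lemmas A.1 and A.4, this yields

$$\frac1T\sum_{t<T}\mathbb EK_t\le\frac\Delta{\gamma T}+\frac{L\gamma}2+2s_b\sqrt{d(3\alpha+\Lambda/T)}+\frac R{\alpha T}.\tag{6}$$

Fix the trajectory. Let $\tau=\max\{t-H,0\}$, where $\mathbb P(H=i)=\alpha\beta^i$ for $i\ge0$, and let $\tau'$ be an independent copy. Then $\bar\theta_t=\mathbb E_\tau\theta_\tau$ and $\operatorname{Var}\tau\le\operatorname{Var}H\le\alpha^{-2}$. The linear term in the expansion of $\nabla f$ at $\bar\theta_t$ averages to zero, so

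$$\|\mathbb E_\tau\nabla f(\theta_\tau)-\nabla f(\bar\theta_t)\|_*\le\tfrac\rho2\mathbb E_\tau\|\theta_\tau-\bar\theta_t\|^2\le\tfrac\rho2\gamma^2\,\mathbb E(\tau-\tau')^2\le\rho\gamma^2/\alpha^2.$$

By (4), $m_t=\mathbb E_\tau\nabla f(\theta_\tau)+P_t(m_{-1}-\nabla f(\theta_0))+U_t$. Hence $e_t=\|m_t-\nabla f(\bar\theta_t)\|_*$ satisfies

$$\mathbb Ee_t\le\rho\gamma^2/\alpha^2+P_t(M+R)+s_b\sqrt{d\alpha}.\tag{7}$$

Next, $\bar\theta_t-\theta_t=\frac\beta\alpha(\bar\theta_{t-1}-\bar\theta_t)$. The increments of $\bar\theta_t$ are moving averages of those of $\theta_t$, so $\|\bar\theta_t-\bar\theta_{t-1}\|\le\gamma$. Therefore

$$\begin{aligned}\mathcal G(\bar\theta_t)&=\operatorname{gap}(\theta_t,\nabla f(\bar\theta_t))+\langle\nabla f(\bar\theta_t),\bar\theta_t-\theta_t\rangle\\&\le K_t+e_t+\frac\beta\alpha\Big(f(\bar\theta_{t-1})-f(\bar\theta_t)+\frac{L\gamma^2}2\Big).\end{aligned}$$

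The average of the last term is at most $M/(\alpha T)+L\gamma/4$. Adding (6) and the average of (7) proves the theorem. □

## D Proof of Theorem 4.1

Dividing the objective, the noise and $r$ by the same constant leaves the law of the iterates unchanged. Since $r$ is arbitrary, in Appendices D and E it suffices to build instances with $M$ and $s$ bounded by absolute constants. On the cube, $v_{t,j}=-\operatorname{sign}m_{t,j}$ almost surely.

We add a fine oscillation to a linear function, so that exact gradients behave like noisy ones. The pairing of coordinates follows the counterexample of Karimireddy et al. (2019).

*Proof.* Let $n=\min\{\lfloor d/2\rfloor,\lfloor1/\alpha\rfloor\}$ and $\varsigma=\sqrt{\alpha/n}$. Put $y_j(x)=x_{2j-1}-x_{2j}$ for $j\le n$, and define

$$f_\lambda(x)=\frac\varsigma{16}\sum_{j\le n}(x_{2j-1}+x_{2j})+\lambda\operatorname{dist}_\infty\big(y(x)/\lambda,\mathbb Z^n\big).$$

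Since $n\varsigma\le1$, this satisfies (A2) with $M=5$. Lowering both coordinates of each pair by $1+\min\{x_{2j-1},x_{2j}\}$ is feasible and leaves $y$ unchanged. Hence, for all $\delta$ and $\lambda$,

$$\mathcal G_\delta(x)\ge F(x):=\frac\varsigma{16}\sum_{j\le n}(1+x_{2j-1})(1+x_{2j}).\tag{8}$$

**Step 1: the limit $\lambda\to0$.** Up to a null set, the torus $\mathbb R^n/\mathbb Z^n$ splits into $2n$ open sets $A_z$, indexed by the signed coordinate vectors $z$, on which $\operatorname{dist}_\infty(\cdot,\mathbb Z^n)$ has gradient $z$. Each has measure $1/(2n)$ and a null boundary. Let $\zeta_t$ be the label of the set containing $y(\theta_t)/\lambda$.

For a fixed sequence $\mathbf z=(z_0,\dots,z_{T-1})$, let $\theta_t^{\mathbf z}$ be the trajectory obtained by imposing these labels on the gradients. It does not depend on $\lambda$. Almost surely, $\zeta=\mathbf z$ if and only if $y(\theta_t^{\mathbf z})/\lambda\in A_{z_t}$ for all $t<T$.

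Let $k_0,\dots,k_{T-1}\in\mathbb Z^n$ be not all zero. We claim that $X=\sum_t\langle k_t,y(\theta^{\mathbf z}_t)\rangle$ has a density. Let $t$ be the last index with $k_t\ne0$. The claim is clear if $t=0$. Otherwise $X$ is affine in $\gamma_{t-1}$, with slope $\langle k_t,y(v^{\mathbf z}_{t-1}-\theta^{\mathbf z}_{t-1})\rangle$. The vertices $v_i^{\mathbf z}$ do not depend on $\theta_0$, so this slope is a nonconstant affine function of $\theta_0$. It is almost surely nonzero, which proves the claim.

By the Riemann–Lebesgue lemma, $\mathbb E[We^{2\pi iX/\lambda}]\to0$ for every bounded random variable $W$ that does not depend on $\lambda$. Weyl's criterion then gives $\mathbb E[W\mathbf 1\{\zeta=\mathbf z\}]\to(2n)^{-T}\mathbb EW$.

Take $W=\sum_{t<T}F(\theta_t^{\mathbf z})$ and sum over $\mathbf z$. It follows that $\mathbb E\sum_{t<T}F(\theta_t)$ converges to its value for the process whose labels are uniform, independent of each other, and independent of the initial state and learning rates. We now study that process.

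**Step 2: the vertices.** Fix $j$, and let $\ell=\lceil10/\alpha\rceil$ and $S_t=\alpha\sum_{i<\ell}\beta^i\zeta_{t-i,j}$ for $t\ge\ell$. The variable $S_t$ is symmetric, with

$$\varsigma^2/4\le\mathbb ES_t^2\le\varsigma^2,\qquad\mathbb ES_t^4\le3\varsigma^4+\alpha^3/n\le4\varsigma^4.$$

By the Paley–Zygmund inequality, each of the events $\{S_t\ge\varsigma/4\}$ and $\{S_t\le-\varsigma/4\}$ has probability at least $p=1/250$.

Each of $m_{t,2j-1}-S_t$ and $m_{t,2j}+S_t$ is a constant in $[0,\varsigma/16]$ plus a remainder with second moment at most $\beta^{2\ell}\varsigma^2+\beta^{2t+2}r^2$. By Chebyshev's inequality, there is $t_0\ge\ell$ such that, for $t\ge t_0$, this remainder exceeds $\varsigma/8$ with probability at most $p^2/4$. If $k,l\ge t_0$ and $|k-l|\ge\ell$, then $S_k$ and $S_l$ are independent, so

$$\mathbb P(v_{k,2j-1}=v_{l,2j}=1)\ge p^2/2.\tag{9}$$

**Step 3: the iterates.** The iterate $\theta_t$ is a convex combination of $\theta_0$ and the earlier vertices, with weights independent of the vertices. Let $q=\lceil1/\eta\rceil$ and $t\ge t_0+2q+\ell$. Going backward from $t-1$, take consecutive blocks of $q$, $\ell$ and $q$ indices. The total weights $W_1$ and $W_2$ of the first and third blocks satisfy

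$$\mathbb E[W_1W_2]=\big[(1+\eta)^{-q}-(1+2\eta)^{-q}\big](1+\eta)^{-\ell}\big[1-(1+\eta)^{-q}\big]\ge\frac{e^{-2}}3\cdot e^{-11}\cdot\frac12.$$

Here we used $1\le q\eta\le2$ and $\eta\ell\le11$. By (9),

$$\mathbb E[(1+\theta_{t,2j-1})(1+\theta_{t,2j})]\ge2p^2\,\mathbb E[W_1W_2].$$

Thus $\mathbb EF(\theta_t)$ is at least an absolute constant times $n\varsigma=\sqrt{n\alpha}$, and $n\alpha\ge\min\{d\alpha/3,1/2\}$. Take $T\ge2(t_0+2q+\ell)$, choose $\lambda$ small enough, and apply (8). □

## E Proof of Theorem 4.2

*Proof.* Let $1/d\le a\le2^{-12}$, $n=\lfloor1/a\rfloor$ and $N=d/(ba^2)$. Suppose that

$$T\le2^{-14}N/(\delta a).\tag{10}$$

We construct an instance with $M,s\le18$ whose averaged gap is at least $c_0a$, for an absolute constant $c_0\in(0,1]$. Rescaling and taking $a=18\epsilon/c_0$ then proves the theorem.

**Case 1: $\eta T\le n/256$.** We use exact gradients and a chain in the style of Carmon et al. (2020). Let $\psi(u)=\max\{-1,\min\{1,4u-1\}\}$, $\mu_1=1$ and $\mu_j(x)=\min_{i<j}x_i$ for $j\ge2$. Define

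$$f(x)=-a\sum_{j\le n}\psi(\mu_j(x))(1+x_j).$$

This satisfies (A2) with $M=18$. Suppose that $x_j\le3/4$ for some $j\le n$, and take the first such $j$. Throughout the $\delta$-neighborhood of $x$ we have $\mu_j>1/2$, so $\partial_jf\le-a$. Hence $\mathcal G_\delta(x)\ge a/4$.

Call $j\le n$ a *blocker* if $\theta_{0,j}<-1/2$ and $m_{-1,j}>0$. The number $B$ of blockers is binomial with parameters $n$ and $1/8$. Whenever $\mu_j<0$, we have $\partial_jf=a$. A blocker therefore stays below $-1/2$ up to and including the first time that the preceding blocker is nonnegative. Each step moves a coordinate by at most $2\gamma_t$, so the last blocker cannot become nonnegative before $\sum_t\gamma_t\ge B/4$.

By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both $B>n/16$ and $\sum_{t<T}\gamma_t<n/64$. The averaged gap is thus at least $a/8$.

In the remaining cases, each sample has additive noise $\mathcal N(0,I/d)$. This satisfies (A3)(ii) with $s=2$.

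**Case 2: $\alpha N\ge1$.** Let $f(x)=\frac ad\sum_jx_j$, so that $\mathcal G_\delta(x)=\frac ad\sum_j(1+x_j)$. The variable $m_{t,j}-\beta^{t+1}m_{-1,j}$ is Gaussian and independent of $m_{-1}$. The ratio of its squared mean to its variance is

$$\frac{(1+\beta)(1-\beta^{t+1})}{\alpha N(1+\beta^{t+1})}\le2.$$

Hence $\mathbb P(v_{t,j}=1)\ge p_0:=\frac12\mathbb P(\mathcal N(0,1)>\sqrt2)$. Since $\gamma_t$ is independent of $(\theta_t,v_t)$, induction gives $\mathbb E(1+\theta_{t,j})\ge2p_0$ for all $t$. The averaged gap is at least $2p_0a$.

**Case 3: $\eta T>n/256$ and $\alpha N<1$.** Let $f(x)=\frac ad|x|_1$. Then $\mathcal G_\delta(x)\ge\frac ad\#\{j:|x_j|>2\delta\}$. Fix $j$ and put $q_t=\mathbb P(|\theta_{t,j}|>2\delta)$. It suffices to bound the average of $q_t$ below by an absolute constant.

Let $k=\lceil16\delta/\eta\rceil$. Let $A_t$ be the event that $v_{i,j}$ is constant for $t\le i<t+k$ and $\sum_{i=t}^{t+k-1}E_i\ge k/2$. On $A_t$, a coordinate that starts in $[-2\delta,2\delta]$ moves by at least $(1-e^{-8\delta})(1-2\delta)>4\delta$. Thus

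$$q_t+q_{t+k}\ge\mathbb P(A_t).\tag{11}$$

By the Paley–Zygmund inequality, the condition on the $E_i$ has probability at least $1/8$. If $k=1$, then (11) and $q_0\ge7/8$ finish the proof.

Suppose that $k\ge2$. Then $k\le32\delta/\eta$ and $1/\eta<512aT$. With (10), these give $k\le N$ and $k\le T/4$. In particular, $\alpha k<1$ and $\alpha<1/2$.

Fix $t\ge k$ and condition on $Z_{t-k}$. Let $Q$ be the law of the process in which $g_{i,j}$ is pure noise during the $2k$ steps $t-k\le i<t+k$. At each of these steps, the conditional laws of $g_{i,j}$ under $\mathbb P$ and $Q$ are Gaussian with variance $1/(db)$, and their means differ by at most $a/d$. Hence

$$\mathbb E[(dQ/d\mathbb P)^2]\le e^{2k/N}\le e^2,$$

and the Cauchy–Schwarz inequality gives $\mathbb P(A_t)\ge e^{-2}Q(A_t)^2$.

Under $Q$, the sequence $\beta^{-l}m_{t-k-1+l,j}$ for $0\le l\le2k$ is a Gaussian random walk independent of the $E_i$. The variances of its increments are within a factor $\beta^{-4k}\le e^8$ of each other. Let $\sigma_*^2$ be the total variance of the last $k$ increments.

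With probability at least an absolute constant, the sum of the first $k$ increments has the sign of the starting value and magnitude greater than $2\sigma_*$. Independently, Kolmogorov's inequality shows that all partial sums of the last $k$ increments have magnitude below $2\sigma_*$ with probability at least $3/4$. On both events, $v_{i,j}$ is constant for $t\le i<t+k$.

Therefore $Q(A_t)$, and hence $\mathbb P(A_t)$, is at least an absolute constant. Summing (11) over $k\le t<T-k$ finishes the proof. □
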